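\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}
\setlist[enumerate]{label=\textup{(\roman*)},nosep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\pN}{\mathsf{p}_N}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wto}{\rightsquigarrow}

\begin{document}

\title{\bf Sharp Gaussian Approximation of Bayesian Optimal Values in Stochastic Control with Side Information}
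\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the error of the Bayesian optimal value in discounted stochastic control with Markovian side information. Milz, Shapiro and Zhou proved asymptotic normality assuming a unique optimal policy, a weighted Bernstein--von Mises approximation, and a negligible remainder term. We identify the limit law without these three hypotheses and determine exactly when it is normal. For a smooth $s$-dimensional statistical model and an arbitrary bounded Borel control problem, we then show that the Wasserstein error of the normal approximation, averaged over the true parameter, is at most $C(1-\gamma)^{-2}N^{-1/2}$, where $\gamma$ is the discount factor and $N$ the sample size. For $0<\alpha\le1$, the error is $O(N^{-\alpha/2})$ outside a parameter set of zero $(s-1+\alpha)$-dimensional Hausdorff measure. The rate, the dependence on $\gamma$, and the dimension are all sharp.
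\end{abstract}

\section{Introduction}

In data-driven stochastic optimal control (SOC), the law of the randomness is estimated and the resulting control problem is solved. The computed optimal value is therefore random, and a normal approximation is the usual way to describe its error. Minimization can destroy normality, however. Already in static stochastic programming the limit is a minimum of Gaussian variables when there are several optimal solutions \cite{Shapiro1991}.

Limit theorems for Bayesian optimal values were obtained in \cite{WZZ} for static problems and in \cite{SZLW} for episodic control. Milz, Shapiro and Zhou \cite{MSZ} introduced a model in which an observed Markov chain, the context, modulates a parametric law of the randomness. Their main result \cite[Theorem~4.1]{MSZ} gives a normal limit for $N^{1/2}(V_N^*-V^*)$, where $V_N^*$ and $V^*$ are the Bayesian and true optimal values at a fixed initial condition. It assumes a unique optimal policy $\pi^*$, a weighted Bernstein--von Mises approximation of the posterior $\pN$, and the condition
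\begin{equation}\label{eq:MSZ}
N^{1/2}\big(V_N^*-\E_{\theta\sim\pN}[J^{\pi^*}_\theta]\big)\to0\quad\text{in probability},
\end{equation}
where $J^\pi_\theta$ is the cost of policy $\pi$ under parameter $\theta$. They verify \eqref{eq:MSZ} for finite state and action spaces.

Related results concern sample average approximation. Milz and Shapiro \cite{MS} treat finite horizons. Chen, Isik and Milz \cite{CIM} prove functional limit theorems for compact Lipschitz discounted models under linearization conditions, and allow nonunique controls if the solution map is lower hemicontinuous. For finite average-reward models, Lu et al.\ \cite{Lu} handle ties by smoothing the Bellman equation. Posterior inference for nondifferentiable functions of a parameter is studied in \cite{Kitagawa}.

In this paper, we ask how accurate the normal approximation is in the model of \cite{MSZ} when the control problem is only assumed to be measurable with bounded costs. There is then no gap or margin condition, and the optimal value may have a dense set of kinks as a function of $\theta$. We show that its total curvature is nevertheless bounded uniformly over all control problems, and that the approximation error at $\theta$ is controlled by the curvature within distance about $N^{-1/2}$ of $\theta$. To our knowledge, no rate was previously known in this generality.

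Our contributions are the following.
\begin{itemize}
\item We find the limit law without the three hypotheses above (Theorem~\ref{thm:limit}). It is normal if and only if the optimal value is differentiable at the true parameter. When an optimal policy exists, this is also equivalent to \eqref{eq:MSZ}.
\item Our main result is a finite-sample bound on the error of the normal approximation, with one constant for all bounded control problems (Theorem~\ref{thm:rate}). The error is $O((1-\gamma)^{-2}N^{-1/2})$ on average and $O(N^{-1/2})$ at almost every parameter. We also bound the Hausdorff dimension of the set on which any slower power rate fails. All these bounds are sharp (Theorem~\ref{thm:sharp}).
\item Uniqueness of the optimal policy does not imply normality (Example~\ref{ex:unique}). It does so for continuous models with a compact control set, and the limit is then uniform over compact sets of initial states (Proposition~\ref{prop:compact}).
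\end{itemize}

Several of our tools are classical. Lemma~\ref{lem:danskin} is an envelope theorem of Danskin type \cite{MilgromSegal}; Kern, Simroth and Z\"ahle \cite{KSZ} obtained a derivative formula through nearly optimal policies for finite-horizon models. Semiconcavity of an infimum of smooth functions is standard \cite{CS}. The dimension $s-1+\alpha$ is the statistical counterpart of the dimension bounds of Buczolich and Seuret \cite{BuS} for H\"older exponents of convex functions. The posterior estimates adapt arguments from \cite[Section~I.5]{IH} and \cite[Chapter~10]{vdV}, and use integration by parts in the manner of Woodroofe \cite{Woodroofe}.

\section{Problem Statement}

We work in the model of \cite{MSZ}. The context $\{\eta_t\}_{t\ge1}$ is a Markov chain on a finite set $\HH$, with known transition matrix $\varpi$ and deterministic $\eta_1$. Given the contexts, the vectors $\xi_t\in\Xi\subset\R^d$ are independent with Lebesgue densities $q(\cdot|\eta_t)$.

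A \emph{control problem} consists of nonempty Borel sets $\X\subset\R^n$ and $\U\subset\R^m$, Borel maps $F\colon\X\times\U\times\Xi\to\X$ and $c\colon\X\times\U\times\Xi\to[-1,1]$, a discount factor $\gamma\in(0,1)$, and an initial condition $(x_1,\eta_1)$. Any bounded cost can be scaled to this range. A policy $\pi$ is a sequence of Borel maps $u_t=\pi_t(\eta_1,\dots,\eta_t,\xi_1,\dots,\xi_{t-1})\in\U$. With $x_{t+1}=F(x_t,u_t,\xi_t)$ and $c_t\coloneqq c(x_t,u_t,\xi_t)$, put
\[
J^\pi(q)\coloneqq\E\Big[\sum_{t\ge1}\gamma^{t-1}c_t\Big],\qquad
V(q)\coloneqq\inf_\pi J^\pi(q),\qquad \Gamma\coloneqq(1-\gamma)^{-1}.
\]
As a function of the initial condition, $V(q)$ is the unique bounded lower semianalytic solution of the Bellman equation
\begin{equation}\label{eq:bellman}
V(x,h)=\inf_{u\in\U}\int_\Xi\Big[c(x,u,\xi)+\gamma\sum_{h'\in\HH}\varpi_{h,h'}V(F(x,u,\xi),h')\Big]q(\xi|h)\dd\xi;
\end{equation}
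see \cite[Chapter~9]{BeS}. (For a fixed initial condition, a universally measurable policy agrees almost everywhere with a Borel one.) We do not assume that an optimal policy exists.

\paragraph{Bayesian optimal value.}
Let $f_\theta=f(\cdot|\cdot,\theta)$, $\theta\in\Theta\subset\R^s$, be a family of conditional densities, and let $p$ be a prior density. We write $\PP_\theta$ and $\E_\theta$ when $q=f_\theta$, and set $J_\theta^\pi\coloneqq J^\pi(f_\theta)$ and $v(\theta)\coloneqq V(f_\theta)$. The data $(\xi_i,\eta_i)$, $i\le N$, are drawn from $\PP_{\theta^*}$. The likelihood, the posterior density and the predictive density are
\[
L_N(\theta)\coloneqq\prod_{i=1}^Nf(\xi_i|\eta_i,\theta),\qquad
\pN\propto pL_N,\qquad
\bar f_N\coloneqq\int_\Theta f_\theta\,\pN(\theta)\dd\theta .
\]
The Bayesian Bellman equation of \cite{MSZ} is \eqref{eq:bellman} with $q=\bar f_N$. Thus $V_N^*=V(\bar f_N)$ and $V^*=v(\theta^*)$, and we study
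\[
T_N\coloneqq N^{1/2}(V_N^*-V^*).
\]

\paragraph{Assumptions on the statistical model.}
The following assumption is in force throughout.

\begin{assumption}\label{as:basic}
{\rm(i)} $\Theta$ is convex and compact, and its interior $\Theta^\circ$ is nonempty.
{\rm(ii)} $p$ and $1/p$ are bounded on $\Theta$.
{\rm(iii)} $f$ is positive, Borel in $\xi$, and continuous in $\theta$.
{\rm(iv)} $\varpi$ is irreducible, with stationary law $\nu$.
\end{assumption}

Let $\ell_\theta\coloneqq\log f_\theta$. Where the derivatives in $\theta$ exist, define
\[
S_t(\theta)\coloneqq\nabla\log L_t(\theta),\quad
I(\theta;h)\coloneqq\int_\Xi(\nabla\ell_\theta\nabla\ell_\theta^\top f_\theta)(\xi|h)\dd\xi,\quad
I(\theta)\coloneqq\sum_{h\in\HH}\nu_hI(\theta;h).
\]

\begin{definition}\label{def:regular}
A parameter $\theta^*\in\Theta^\circ$ is \emph{regular} if the following hold.
\begin{enumerate}
\item No other $\theta\in\Theta$ gives the same conditional laws.
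\item On an open ball $B\subset\Theta$ centered at $\theta^*$, each $f(\xi|h,\cdot)$ is continuously differentiable, and the functions $\|\nabla\ell_\theta\|^2f_\theta$, $\theta\in B$, have a common Lebesgue integrable majorant.
\item $I(\theta^*)$ is nonsingular.
\end{enumerate}
\end{definition}

The hypotheses of \cite[Theorem~4.1]{MSZ} include Assumption~\ref{as:basic} and regularity of $\theta^*$. For rates of convergence we need more smoothness, again of the statistical model only.

\begin{assumption}\label{as:smooth}
Every point of $\Theta^\circ$ is regular and $p$ is Lipschitz on $\Theta$. The map $\theta\mapsto\ell_\theta(\xi|h)$ is $C^3$ on $\Theta^\circ$. Its derivatives of orders $1,2,3$ are bounded in norm by a function $M(\xi,h)$ with $\sup_{\theta,h}\int M(\xi,h)^3f(\xi|h,\theta)\dd\xi<\infty$.
\end{assumption}

\begin{example}\label{ex:gauss}
Consider the regression model $\xi_t|\eta_t\sim\N(A\eta_t+b,\Sigma)$, $\theta=(A,b)$, of \cite[Example~2]{MSZ}. It satisfies Assumption~\ref{as:smooth} with $M=C(1+\|\xi\|)$ if $p$ is Lipschitz and $\HH$ lies in no affine hyperplane. So does the \emph{location model}, which has one context, $\xi_t\sim\N(\theta,\mathrm{Id}_s)$, $\Theta=[-1,1]^s$, and the uniform prior. In the location model $\E_\theta[\sin\xi^{(1)}]=\beta(\theta_1)$, where $\xi^{(1)}$ is the first coordinate of $\xi$ and $\beta(t)\coloneqq e^{-1/2}\sin t$.
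\end{example}

\section{Sensitivity and concentration}

We first describe how the optimal value depends on the parameter. We then state the posterior estimates that replace the Bernstein--von Mises assumption.

\paragraph{Notation and terminology.}
We write $\|\cdot\|$ for Euclidean and operator norms, $B_r(\theta)$ for open balls, and $\|q\|_1\coloneqq\max_h\int|q(\xi|h)|\dd\xi$. Convergence in distribution under $\PP_{\theta^*}$ is denoted by $\wto$. The Wasserstein distance $W_1(X,Y)$ between the laws of real random variables is the supremum of $|\E\phi(X)-\E\phi(Y)|$ over $1$-Lipschitz $\phi$. Hausdorff measure of dimension $a$ is denoted by $\Lambda^a$.

Constants $C$ may change from line to line. They depend only on the statistical model $(f,p,\Theta,\varpi)$ and on the parameter, or compact set of parameters, under consideration. They never depend on $N$ or on the control problem, and in particular not on $\gamma$.

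\subsection{Sensitivity of the optimal value}

For a given policy, $c_t$ is a function of $(\xi_i,\eta_i)_{i\le t}$ that does not involve $\theta$. All dependence on $\theta$ is in the likelihood, so the estimates below are uniform over policies. For the optimal policy, the gradient formula in \eqref{eq:grad} is \cite[Lemma~4.3]{MSZ}.

\begin{lemma}\label{lem:sens}
\leavevmode
\begin{enumerate}
\item $|V(q)-V(q')|\le\Gamma^2\|q-q'\|_1$ for all conditional densities $q,q'$.
\item Let $\theta^*$ be regular. On $B$, the map $\theta\mapsto f_\theta$ is $C^1$ in the norm $\|\cdot\|_1$, and
\begin{equation}\label{eq:grad}
\nabla J^\pi_\theta=\sum_{t\ge1}\gamma^{t-1}\E_\theta[c_tS_t(\theta)],\qquad\|\nabla J_\theta^\pi\|\le C\Gamma^{3/2}.
\end{equation}
The maps $\theta\mapsto\nabla J^\pi_\theta$, for all policies and initial conditions, are equicontinuous.
\item Under Assumption~\ref{as:smooth}, these statements hold on $\Theta^\circ$, the derivative of $\theta\mapsto f_\theta$ is Lipschitz, and $\nabla J^\pi_\theta$ is $\kappa\Gamma^2$-Lipschitz. Here $\kappa$ depends only on the statistical model.
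\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathsf m_t$ be the product of the law of $(\eta_1,\dots,\eta_t)$ and Lebesgue measure on $\Xi^t$. The densities of $(\xi_i,\eta_i)_{i\le t}$ under $q$ and $q'$ differ by at most $t\|q-q'\|_1$ in $L^1(\mathsf m_t)$. Since $\sum_t t\gamma^{t-1}=\Gamma^2$, (i) follows.

On $B$, the derivative $\nabla f_\theta^{1/2}=\frac12f_\theta^{1/2}\nabla\ell_\theta$ is pointwise continuous and has a square integrable majorant. Hence $f_\theta^{1/2}$ is $C^1$ as a map into $L^2$, and $f_\theta$ is $C^1$ as a map into $L^1$. By the product rule, $L_t$ is $C^1$ into $L^1(\mathsf m_t)$, with derivative $L_tS_t$. Differentiating $\int f_\theta\dd\xi=1$ shows that the scores are centered given the contexts. They are also conditionally independent, so
\begin{equation}\label{eq:score}
\E_\theta\|S_t(\theta)\|^2\le Ct,\qquad\int\|\nabla L_t(\theta)\|\dd\mathsf m_t\le Ct^{1/2}.
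\end{equation}
As $\sum_t\gamma^{t-1}t^{1/2}\le\Gamma^{3/2}$, we may differentiate $J^\pi_\theta=\sum_t\gamma^{t-1}\int c_tL_t(\theta)\dd\mathsf m_t$ term by term. This gives \eqref{eq:grad} and
\begin{equation}\label{eq:equi}
\|\nabla J^\pi_\theta-\nabla J^\pi_{\theta'}\|\le\sum_{t\ge1}\gamma^{t-1}\int\|\nabla L_t(\theta)-\nabla L_t(\theta')\|\dd\mathsf m_t .
\end{equation}
The right side does not involve $\pi$ or $x_1$, and tends to $0$ as $\theta'\to\theta$ by dominated convergence. This proves (ii).

Under Assumption~\ref{as:smooth}, \eqref{eq:score} holds uniformly on $\Theta^\circ$. From $\nabla^2L_t=L_t\,(S_tS_t^\top+\sum_{i\le t}\nabla^2\ell_\theta(\xi_i|\eta_i))$ we get $\int\|\nabla^2L_t\|\dd\mathsf m_t\le\kappa t$. Integrating along the segment from $\theta$ to $\theta'$ bounds the integral in \eqref{eq:equi} by $\kappa t\|\theta-\theta'\|$. Taking $t=1$ gives the claim on $f_\theta$, and summing over $t$ gives the claim on $\nabla J^\pi_\theta$.
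\end{proof}

For regular $\theta^*$, let $G(\theta^*)$ be the set of all limits of $\nabla J^{\pi_k}_{\theta^*}$ along sequences of policies with $J^{\pi_k}_{\theta^*}\to v(\theta^*)$. By \eqref{eq:grad}, it is nonempty and compact, and its elements have norm at most $C\Gamma^{3/2}$.

\begin{lemma}\label{lem:danskin}
If $\theta^*$ is regular, then
\[
v(\theta^*+y)=v(\theta^*)+\min_{g\in G(\theta^*)}g^\top y+o(\|y\|).
\]
In particular, $v$ is differentiable at $\theta^*$ if and only if $G(\theta^*)$ is a singleton.
\end{lemma}

\begin{proof}
By equicontinuity, $J^\pi_{\theta^*+y}=J^\pi_{\theta^*}+y^\top\nabla J^\pi_{\theta^*}+o(\|y\|)$ uniformly in $\pi$. Taking limits along minimizing sequences gives ``$\le$''. Conversely, let $0\ne y_k\to0$ and choose $\pi_k$ with $J^{\pi_k}_{\theta^*+y_k}\le v(\theta^*+y_k)+\|y_k\|^2$. Then $J^{\pi_k}_{\theta^*}\to v(\theta^*)$, so the distance from $\nabla J^{\pi_k}_{\theta^*}$ to $G(\theta^*)$ tends to $0$. The inequality $v(\theta^*+y_k)\ge v(\theta^*)+y_k^\top\nabla J^{\pi_k}_{\theta^*}-o(\|y_k\|)$ now gives ``$\ge$''.
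\end{proof}

To quantify the remainder we use the following estimate. Recall that the distributional Laplacian of a convex function is a nonnegative Radon measure.

\begin{lemma}\label{lem:convex}
Let $w\colon\R^s\to\R$ be convex with Laplacian $\mu$, and let $a$ be a subgradient of $w$ at $\theta$. For $r>0$ and $\|y\|\le r$,
\[
0\le D(y)\coloneqq w(\theta+y)-w(\theta)-a^\top y\le C_s\,r^{2-s}\mu(B_{2r}(\theta)),
\]
where $C_s$ depends only on $s$.
\end{lemma}

\begin{proof}
The function $D$ is convex and nonnegative, and $D(0)=0$. Hence $z^\top\nabla D(z)\ge D(z)$ almost everywhere. We test its Laplacian against $[1-\|z\|^2/(4r^2)]_+$, which is admissible by mollification, and obtain
\[
\mu(B_{2r}(\theta))\ge\frac1{2r^2}\int_{B_{2r}(0)}z^\top\nabla D(z)\dd z\ge\frac1{2r^2}\int_{B_{2r}(0)}D(z)\dd z .
\]
By Jensen's inequality, $D(y)$ is at most the average of $D$ over $B_r(y)\subset B_{2r}(0)$.
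\end{proof}

\subsection{Concentration of the posterior with Markov samples}

Let $\bar\theta_N$ be the posterior mean. It lies in $\Theta^\circ$, because the posterior has a density on the convex set $\Theta$. With the local parameter $\tau\coloneqq N^{1/2}(\theta-\theta^*)$, define
\[
\bar\tau_N\coloneqq N^{1/2}(\bar\theta_N-\theta^*),\qquad
\rho_{N,k}\coloneqq\E_{\theta\sim\pN}\|\tau\|^k,\qquad
Z_N\coloneqq N^{-1/2}I(\theta^*)^{-1}S_N(\theta^*).
\]
Let $Z$ denote a vector with law $\N(0,I(\theta^*)^{-1})$.

\begin{lemma}\label{lem:post}
\leavevmode
\begin{enumerate}
\item If $K$ is a compact set of regular parameters, then $\sup_N\sup_{\theta^*\in K}\E_{\theta^*}[\rho_{N,k}]<\infty$ for all $k\ge1$.
\item If $\theta^*$ is regular and is a Lebesgue point of $p$, then $\bar\tau_N\wto Z$.
\item Let Assumption~\ref{as:smooth} hold and let $K\subset\Theta^\circ$ be compact. For all $\theta^*\in K$, $g\in\R^s$ and $N\ge1$,
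\[
\E_{\theta^*}\|\bar\tau_N-Z_N\|\le CN^{-1/2},\qquad W_1(g^\top Z_N,g^\top Z)\le C\|g\|N^{-1/2}.
\]
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:post}.

\section{Gaussian approximation of the contextual optimal value}

We begin with the limit law of $T_N$. We then bound the error of the normal approximation, show that the bounds are sharp, and finally consider models with a unique optimal policy.

\subsection{The limit law}

\begin{theorem}\label{thm:limit}
Let $\theta^*$ be regular and a Lebesgue point of $p$. For every control problem,
\begin{equation}\label{eq:limit}
T_N\wto Y\coloneqq\min_{g\in G(\theta^*)}g^\top Z .
\end{equation}
The law of $Y$ is normal, possibly degenerate, if and only if $v$ is differentiable at $\theta^*$. It is then $\N(0,\nabla v(\theta^*)^\top I(\theta^*)^{-1}\nabla v(\theta^*))$. If $\pi^*$ is any optimal policy at $\theta^*$, then \eqref{eq:MSZ} also holds if and only if $v$ is differentiable at $\theta^*$.
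\end{theorem}

We comment on the statement before proving it. Every continuity point of $p$ is a Lebesgue point. This hypothesis is used only to obtain $\bar\tau_N\wto Z$, which also follows at once from the Bernstein--von Mises assumption of \cite{MSZ}. The argument therefore recovers \cite[Theorem~4.1]{MSZ}, and the variances agree by \eqref{eq:grad}. Since $v$ is Lipschitz near regular points, Rademacher's theorem shows that the limit is normal at almost every regular parameter, whatever the control problem.

\begin{proof}
By Lemma~\ref{lem:sens}(ii) and compactness of $\Theta$, for each $\varepsilon>0$ there is $C_\varepsilon$ such that
\[
\|f_\theta-f_{\theta^*}-(\theta-\theta^*)^\top\nabla f_{\theta^*}\|_1\le\varepsilon\|\theta-\theta^*\|+C_\varepsilon\|\theta-\theta^*\|^2,\qquad\theta\in\Theta .
\]
We integrate this against $\pN$ and also apply it at $\bar\theta_N$. The linear terms coincide, so
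\[
N^{1/2}\|\bar f_N-f_{\bar\theta_N}\|_1\le2\varepsilon\rho_{N,1}+2C_\varepsilon N^{-1/2}\rho_{N,2}.
\]
Since $\varepsilon$ is arbitrary, Lemmas~\ref{lem:sens}(i) and \ref{lem:post}(i) give
\begin{equation}\label{eq:plugin}
N^{1/2}\big(V_N^*-v(\bar\theta_N)\big)\to0\quad\text{in probability},
\end{equation}
uniformly in the initial condition. By Lemma~\ref{lem:danskin}, $T_N=\min_{g\in G(\theta^*)}g^\top\bar\tau_N+o_{\PP}(1)$. Now \eqref{eq:limit} follows from Lemma~\ref{lem:post}(ii).

If $G(\theta^*)$ is a singleton, then $Y$ has the stated normal law. Conversely, let $g_0$ maximize $g^\top I(\theta^*)^{-1}g$ over $G(\theta^*)$, with maximum $\sigma^2$. Then $-g_0^\top Z\le-Y\le\sigma\|I(\theta^*)^{1/2}Z\|$. The last norm has density proportional to $r^{s-1}e^{-r^2/2}$, so
\[
\log\E[e^{-tY}]=\sigma^2t^2/2+O(\log t)\qquad\text{as }t\to\infty .
\]
If $Y$ is normal, this forces $\E Y=0$. For each $g\in G(\theta^*)$, the nonnegative variable $g^\top Z-Y$ then has mean zero and vanishes almost surely. As $Z$ is nondegenerate, $G(\theta^*)$ is a singleton.

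Finally, let $\pi^*$ be optimal, so that $g^*\coloneqq\nabla J^{\pi^*}_{\theta^*}\in G(\theta^*)$. The first step of the proof, applied to $J^{\pi^*}_\theta$ in place of $f_\theta$, gives $N^{1/2}(\E_{\theta\sim\pN}[J_\theta^{\pi^*}]-V^*)=g^{*\top}\bar\tau_N+o_{\PP}(1)$. Hence the expression in \eqref{eq:MSZ} converges in distribution to $\min_{g\in G(\theta^*)}(g-g^*)^\top Z$. This limit vanishes almost surely if and only if $G(\theta^*)=\{g^*\}$.
\end{proof}

\subsection{Rate of the Gaussian approximation}

Under Assumption~\ref{as:smooth}, define for $\theta^*\in\Theta^\circ$
\[
d_N(\theta^*)\coloneqq\max_{g\in G(\theta^*)}W_1\big(T_N,\ \N(0,g^\top I(\theta^*)^{-1}g)\big),
\]
where $T_N$ has its law under $\PP_{\theta^*}$. At almost every $\theta^*$ we have $G(\theta^*)=\{\nabla v(\theta^*)\}$, and $d_N(\theta^*)$ is the distance from $T_N$ to its normal limit. The law of $T_N$ is continuous in $\theta^*$, so $d_N$ is Lebesgue measurable.

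\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:smooth} hold and let $K\subset\Theta^\circ$ be compact. There is a constant $C$, depending only on the statistical model and $K$, such that every control problem has the following properties.
\begin{enumerate}
\item For all $N\ge1$,
\[
\int_Kd_N(\theta^*)\dd\theta^*\le\frac{C}{(1-\gamma)^2N^{1/2}} .
\]
\item For all $\alpha\in(0,1]$ and $A\ge1$, there are countably many balls, with radii satisfying $\sum_jr_j^{s-1+\alpha}\le1/A$, such that every $\theta^*\in K$ outside these balls satisfies
\[
d_N(\theta^*)\le\frac{CA}{(1-\gamma)^2N^{\alpha/2}}\qquad\text{for all }N\ge1 .
\]
\end{enumerate}
Consequently, $d_N(\theta^*)=O(N^{-\alpha/2})$ for $\Lambda^{s-1+\alpha}$-almost every $\theta^*\in\Theta^\circ$.
\end{theorem}

The case $\alpha=1$ gives the rate $N^{-1/2}$ at Lebesgue-almost every parameter. Letting $\alpha\downarrow0$ shows that the parameters with a nonnormal limit form a set of Hausdorff dimension at most $s-1$. Some exceptional set is unavoidable, since by Theorem~\ref{thm:limit} the distance $d_N$ does not tend to zero at a kink of $v$.

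\begin{proof}
\emph{Step 1: a measure of curvature.}
By Lemma~\ref{lem:sens}(iii), the function
\[
w(\theta)\coloneqq\tfrac\kappa2\|\theta\|^2-\Gamma^{-2}v(\theta)=\sup_\pi\big\{\tfrac\kappa2\|\theta\|^2-\Gamma^{-2}J^\pi_\theta\big\}
\]
is convex and $C$-Lipschitz on $\Theta^\circ$. The formula $\inf_{\theta\in\Theta^\circ}\{w(\theta)+C\|\cdot-\theta\|\}$ extends it to a convex $C$-Lipschitz function on $\R^s$. Let $\mu$ be the Laplacian of the extension, restricted to the points within distance $2(1+\operatorname{diam}\Theta)$ of $\Theta$. Take a smooth, compactly supported $\phi\ge0$ that equals $1$ on this set. Then
\begin{equation}\label{eq:mass}
\mu(\R^s)\le-\int\nabla\phi^\top\nabla w\dd\theta\le C_0,
\end{equation}
where $C_0>0$ does not depend on the control problem.

\emph{Step 2: linearization.}
Fix $\theta^*\in K$ and $g\in G(\theta^*)$. By Lemma~\ref{lem:danskin}, $a\coloneqq\kappa\theta^*-\Gamma^{-2}g$ is a subgradient of $w$ at $\theta^*$. With $D$ as in Lemma~\ref{lem:convex} and $y_N\coloneqq\bar\theta_N-\theta^*$, we have the identity
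\[
v(\bar\theta_N)-v(\theta^*)-g^\top y_N=\Gamma^2\big(\tfrac\kappa2\|y_N\|^2-D(y_N)\big).
\]
Next, expand $f_\theta$ around $\bar\theta_N$. The linear term has posterior mean zero, so Lemma~\ref{lem:sens}(i),(iii) yields $|V_N^*-v(\bar\theta_N)|\le C\Gamma^2\rho_{N,2}/N$. Since also $\|y_N\|^2\le\rho_{N,2}/N$,
\[
|T_N-g^\top Z_N|\le C\Gamma^2N^{-1/2}\rho_{N,2}+\|g\|\,\|\bar\tau_N-Z_N\|+\Gamma^2N^{1/2}D(y_N).
\]
Using $\|g\|\le C\Gamma^{3/2}$ and Lemma~\ref{lem:post}(i),(iii), we obtain
\begin{equation}\label{eq:step2}
W_1(T_N,g^\top Z)\le C\Gamma^2N^{-1/2}\big(1+N\,\E_{\theta^*}[D(y_N)]\big).
\end{equation}

\emph{Step 3: a pointwise bound.}
For integers $k\ge1$, put $\delta_k\coloneqq kN^{-1/2}$. Since $\|\bar\tau_N\|^4\le\rho_{N,4}$, the event $\{k-1\le\|\bar\tau_N\|<k\}$ has probability at most $Ck^{-4}$. It is empty unless $\delta_k\le1+\operatorname{diam}\Theta$. On this event, Lemma~\ref{lem:convex} gives $ND(y_N)\le C_sk^2\delta_k^{-s}\mu(B_{2\delta_k}(\theta^*))$. We sum over $k$, insert the result into \eqref{eq:step2}, and maximize over $g$:
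\begin{equation}\label{eq:key}
d_N(\theta^*)\le\frac{C\Gamma^2}{N^{1/2}}\Big(1+\sum_{k\ge1}\frac1{k^2}\,\frac{\mu(B_{2\delta_k}(\theta^*))}{\delta_k^s}\Big).
\end{equation}

\emph{Step 4: averaging and covering.}
By Fubini's theorem and \eqref{eq:mass}, $\int\mu(B_{2\delta}(\theta))\dd\theta\le C\delta^s$ for every $\delta>0$. Integrating \eqref{eq:key} proves (i).

For (ii), call $B_r(\theta)$, $\theta\in K$, heavy if $\mu(B_r(\theta))>5^sC_0Ar^{s-1+\alpha}$. By \eqref{eq:mass}, heavy balls have radius less than $1$. The $5r$-covering theorem \cite[Theorem~2.1]{Mattila} provides countably many disjoint heavy balls whose fivefold enlargements cover all heavy balls. The radii $r_j$ of the enlargements satisfy
\[
\sum_jr_j^{s-1+\alpha}\le\frac{5^s\mu(\R^s)}{5^sC_0A}\le\frac1A .
\]
If $\theta^*\in K$ is not covered, then no ball centered at $\theta^*$ is heavy. Therefore
\[
\delta_k^{-s}\mu(B_{2\delta_k}(\theta^*))\le CA\delta_k^{\alpha-1}\le CAN^{(1-\alpha)/2}
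\]
for all $k$ and $N$, and (ii) follows from \eqref{eq:key}. The last assertion follows by letting $A\to\infty$ and exhausting $\Theta^\circ$ by compact sets.
\end{proof}

\subsection{Sharpness}

Our lower bounds concern the bias $b_N(\theta^*)\coloneqq|\E_{\theta^*}[T_N]|$. It is a lower bound for the Wasserstein distance from $T_N$ to every centered law. In particular $b_N\le d_N$, and no other choice of variance can improve the rates.

\begin{theorem}\label{thm:sharp}
Consider the location model of Example~\ref{ex:gauss}, and let $K=[-\frac12,\frac12]^s$.
\begin{enumerate}
\item There are absolute constants $c_0>0$ and $N_0$ such that, for every $\gamma\in(0,1)$, some control problem with discount factor $\gamma$ satisfies
\[
\int_Kb_N(\theta^*)\dd\theta^*\ge\frac{c_0}{(1-\gamma)^2N^{1/2}}\qquad\text{for all }N\ge\max\{N_0,\Gamma\}.
\]
\item Let $\alpha\in(0,1]$, and let $E\subset[-\frac12,\frac12]$ satisfy $\Lambda^\alpha(E)=0$. For every $\gamma$, there is a control problem with
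\[
\limsup_{N\to\infty}N^{\alpha/2}b_N(\theta^*)=\infty\qquad\text{for all }\theta^*\in E\times[-\tfrac12,\tfrac12]^{s-1}.
\]
It has one state, a compact interval of controls, a continuous cost that is convex in $u$, and a unique optimal control for every parameter. For suitable $E$, the displayed set has Hausdorff dimension $s-1+\alpha$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:sharp}. By \eqref{eq:grad}, the limiting standard deviation of $T_N$ is at most $C\Gamma^{3/2}$, and the problem constructed for (i) attains this order. On this scale, the worst-case average error in the location model has exact order $((1-\gamma)N)^{-1/2}$ for $N\ge\max\{N_0,\Gamma\}$. For $s=1$, the two theorems also characterize the exceptional sets in this model: the rate $O(N^{-\alpha/2})$ can fail at every point of $E\subset K$ if and only if $\Lambda^\alpha(E)=0$.

\subsection{SOC models with a unique optimal policy}

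Condition \eqref{eq:MSZ} cannot simply be deleted from the theorem of \cite{MSZ}.

\begin{example}\label{ex:unique}
Take the location model with $s=1$ and $\theta^*=0$. Let there be one state, $\U=[0,1)$, and $c(u,\xi)=u(1-u)+u\sin\xi$. The unique optimal control at $\theta^*$ is $u=0$. By concavity in $u$, $v(\theta)=\Gamma\min\{0,\beta(\theta)\}$. Hence $T_N\wto\Gamma e^{-1/2}\min\{0,Z\}$, which is not normal.
\end{example}

Compactness and continuity exclude this behavior. The next result contains the finite state-action case of \cite[Proposition~4.1]{MSZ}. It also gives a limit that is uniform in the initial condition, which is not obtained there.

\begin{proposition}\label{prop:compact}
Let $\theta^*$ be as in Theorem~\ref{thm:limit}. Suppose that $\U$ is compact and that $c$ and $F$ are continuous in $(x,u)$ for each $\xi$. Suppose also that, for $q=f_{\theta^*}$, the minimizer $\pi^*(x,h)$ in \eqref{eq:bellman} is unique for each $(x,h)$. Let $g(x,h)\coloneqq\nabla J^{\pi^*}_{\theta^*}(x,h)$. Then \eqref{eq:MSZ} holds at every initial condition, and for every compact $\X_0\subset\X$,
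\[
N^{1/2}(V_N^*-V^*)\wto g(\cdot)^\top Z\quad\text{in }C(\X_0\times\HH).
\]
\end{proposition}

The proof is given in Appendix~\ref{app:compact}.

\appendix

\section{Proof of Lemma~\ref{lem:post}}\label{app:post}

Let $N_h$ be the number of $i\le N$ with $\eta_i=h$. By irreducibility, the Poisson equation $\phi-\varpi\phi=\one_{\{h\}}-\nu_h$ has a solution. Thus $N_h-N\nu_h$ is the sum of the martingale $\sum_{i\le N}[\phi(\eta_{i+1})-(\varpi\phi)(\eta_i)]$, which has bounded increments, and a bounded term. Azuma's inequality gives
\begin{equation}\label{eq:counts}
\PP(|N_h-N\nu_h|\ge tN^{1/2})\le Ce^{-t^2/C},\qquad t\ge0 .
\end{equation}
We write $R_N(\tau)\coloneqq L_N(\theta^*+N^{-1/2}\tau)/L_N(\theta^*)$, with $R_N(\tau)=0$ if $\theta^*+N^{-1/2}\tau\notin\Theta$, and $I\coloneqq I(\theta^*)$.

\begin{proof}[Proof of \textup{(i)}]
It suffices to prove the bound uniformly for $\theta^*$ in a neighborhood of a given regular point $\theta_0$. For a bounded vector-valued function $\psi$ on $\Xi\times\HH$, let
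\[
\Psi(\theta)\coloneqq\sum_h\nu_h\int\psi(\xi,h)f(\xi|h,\theta)\dd\xi,\qquad\bar\psi_N\coloneqq\frac1N\sum_{i\le N}\psi(\xi_i,\eta_i).
\]
The map $\Psi$ is continuous on $\Theta$ by Scheff\'e's lemma, and is $C^1$ on the ball $B$ around $\theta_0$.

Start with $\psi=\nabla\ell_{\theta_0}\one\{\|\nabla\ell_{\theta_0}\|\le R\}$. As $R\to\infty$, the Jacobian of $\Psi$ at $\theta_0$ tends to $I(\theta_0)$. For large $R$, the map $\Psi$ is therefore bi-Lipschitz on an open ball $B'$ around $\theta_0$. For each $\theta\in\Theta\setminus B'$, identifiability shows that $\one\{f_\theta>f_{\theta_0}\}$ has different stationary means at $\theta$ and $\theta_0$. By compactness, we can append finitely many such coordinates to $\psi$ so that $\Psi\neq\Psi(\theta_0)$ on $\Theta\setminus B'$. Hence there are $a>0$ and a ball $O$ around $\theta_0$, with closure in $B$, such that
\begin{equation}\label{eq:separate}
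\|\Psi(\theta)-\Psi(\theta^*)\|\ge a\|\theta-\theta^*\|,\qquad\theta\in\Theta,\ \theta^*\in O .
\end{equation}
Hoeffding's inequality given the contexts, combined with \eqref{eq:counts}, yields
\[
\PP_\theta\big(N^{1/2}\|\bar\psi_N-\Psi(\theta)\|\ge t\big)\le Ce^{-t^2/C},\qquad\theta\in\Theta .
\]

Fix $\theta^*\in O$ and $r>0$, and let $\Omega_r\coloneqq\{N^{1/2}\|\bar\psi_N-\Psi(\theta^*)\|<ar/2\}$. If $\theta=\theta^*+N^{-1/2}\tau\in\Theta$ and $\|\tau\|\ge r$, then \eqref{eq:separate} gives
\[
\E_{\theta^*}[\one_{\Omega_r}R_N(\tau)]=\PP_\theta(\Omega_r)\le Ce^{-\|\tau\|^2/C}.
\]
Consequently, for a constant $b>0$,
\[
\PP_{\theta^*}(\Omega_r^c)+\E_{\theta^*}\Big[\one_{\Omega_r}\int_{\|\tau\|\ge r}R_N(\tau)\dd\tau\Big]\le Ce^{-br^2}.
\]
Choose $\delta_0\in(0,1]$ so that the $\delta_0$-neighborhood of $O$ lies in $B$. For $\|\tau\|<\delta\le\delta_0$, \eqref{eq:score} gives $\E_{\theta^*}|R_N(\tau)-1|\le C\delta$. By Markov's inequality, $\int R_N\dd\tau\ge\frac12\operatorname{vol}B_\delta(0)$ outside an event of probability at most $C\delta$. Since $p$ and $1/p$ are bounded,
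\[
\E_{\theta^*}\Big[\int_\Theta\one\{\|\tau\|\ge r\}\,\pN(\theta)\dd\theta\Big]\le C\delta+C\delta^{-s}e^{-br^2}.
\]
With $\delta=\delta_0e^{-br^2/(s+1)}$, the right side is at most $Ce^{-br^2/(s+1)}$. Integrating against $kr^{k-1}\dd r$ proves (i).
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
By \eqref{eq:counts}, $N_h/N\to\nu_h>0$ almost surely. Given the contexts, the data form independent i.i.d.\ samples of sizes $N_h$. Their models are differentiable in quadratic mean at $\theta^*$, by the proof of Lemma~\ref{lem:sens}, and hence locally asymptotically normal \cite[Theorem~7.2]{vdV}. Applying this and the central limit theorem to each sample gives $Z_N\wto Z$ and, for each fixed $\tau$,
\[
R_N(\tau)-\widetilde R_N(\tau)\to0\ \text{ in probability},\qquad
\widetilde R_N(\tau)\coloneqq\exp\big(\tau^\top IZ_N-\tfrac12\tau^\top I\tau\big).
\]
For large $N$ the nonnegative variables $R_N(\tau)$ have mean one, as does their limit law. They are therefore uniformly integrable. On $\{\|Z_N\|\le A\}$, the functions $\widetilde R_N$ are bounded and bounded away from zero on $B_r(0)$. Dominated convergence in $\tau$ and the Lebesgue point property now give, for fixed $A$ and $r$,
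\[
\E_{\theta^*}\Big[\one\{\|Z_N\|\le A\}\int_{B_r(0)}\big|R_N(\tau)p(\theta^*+N^{-1/2}\tau)-\widetilde R_N(\tau)p(\theta^*)\big|\dd\tau\Big]\to0 .
\]
Let $\bar\tau_{N,r}$ be the posterior mean of $\tau$ given $\|\tau\|<r$, and let $e_r(z)$ be the mean of $\N(z,I^{-1})$ conditioned on $B_r(0)$. Since $Z_N$ is tight, the last display implies $\bar\tau_{N,r}-e_r(Z_N)\to0$ in probability. Moreover,
\[
\|\bar\tau_N-\bar\tau_{N,r}\|\le2\,\E_{\theta\sim\pN}[\|\tau\|\one\{\|\tau\|\ge r\}]\le2\rho_{N,2}/r,
\]
and $e_r(z)\to z$ locally uniformly as $r\to\infty$. By (i), $\bar\tau_N-Z_N\to0$ in probability.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
The matrix $I(\theta)$ is continuous and nonsingular on $\Theta^\circ$, so it and its inverse are bounded on $K$. The map
\[
\theta\mapsto\int\nabla^2f_\theta\dd\xi=\int(\nabla^2\ell_\theta+\nabla\ell_\theta\nabla\ell_\theta^\top)f_\theta\dd\xi
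\]
is continuous. Indeed, its part over $\{M\le R\}$ is continuous by Scheff\'e's lemma and bounded convergence, and the rest is uniformly $O(1/R)$. By Fubini's theorem this map is the derivative of $\int\nabla f_\theta\dd\xi=0$, so it vanishes. Thus $\nabla^2\ell_{\theta^*}(\xi_i|\eta_i)$ has conditional mean $-I(\theta^*;\eta_i)$. Together with \eqref{eq:score} and \eqref{eq:counts}, this shows that
\[
Z_N,\qquad H_N\coloneqq N^{-1/2}\sum_{i\le N}\big(\nabla^2\ell_{\theta^*}(\xi_i|\eta_i)+I\big),\qquad\bar M_N\coloneqq\frac1N\sum_{i\le N}M(\xi_i,\eta_i)
\]
have second moments bounded by $C$.

Take a smooth function $\chi$ with values in $[0,1]$ and compact support in $\Theta^\circ$, equal to $1$ on $K$. Since $\int\nabla(\chi pL_N)\dd\theta=0$,
\[
\big\|\E_{\theta\sim\pN}[\chi(\theta)S_N(\theta)]\big\|=\big\|\E_{\theta\sim\pN}[\nabla\chi+\chi\nabla p/p]\big\|\le C .
\]
Taylor's formula gives
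\[
\big\|S_N(\theta)-N^{1/2}I(Z_N-\tau)-H_N\tau\big\|\le\bar M_N\|\tau\|^2 .
\]
We multiply the expression inside the norm by $\chi$ and take its posterior mean. Since $N^{1/2}(1-\chi(\theta))\le C\|\tau\|$, we obtain
\[
N^{1/2}\|Z_N-\bar\tau_N\|\le C\big[1+(\|Z_N\|+\|H_N\|)\rho_{N,1}+(1+\bar M_N)\rho_{N,2}\big].
\]
The first assertion follows from the Cauchy--Schwarz inequality, the bound $\rho_{N,k}^2\le\rho_{N,2k}$, and (i).

For the second assertion, it suffices to treat $X\coloneqq N^{-1/2}e^\top S_N(\theta^*)$ for a unit vector $e$. We use the $L^1$ Berry--Esseen inequality \cite[Corollary~4.2]{CGS}: independent centered variables $X_i$ with total variance $\varsigma^2>0$ satisfy
\[
W_1\Big(\sum_iX_i,\ \N(0,\varsigma^2)\Big)\le\varsigma^{-2}\sum_i\E|X_i|^3 .
\]
Let $\sigma^2\coloneqq e^\top Ie\ge1/C$. Given the contexts, $X$ has variance $\varsigma^2=\sum_h(N_h/N)e^\top I(\theta^*;h)e\le C$. By \eqref{eq:counts}, $\varsigma^2\ge\sigma^2/2$ outside an event of probability at most $C/N$. The conditional distance from $X$ to $\N(0,\varsigma^2)$ is at most $CN^{-1/2}$ outside this event, and at most $2\varsigma$ on it. Finally,
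\[
W_1\big(\N(0,\varsigma^2),\N(0,\sigma^2)\big)\le|\varsigma^2-\sigma^2|/\sigma,
\]
which has mean at most $CN^{-1/2}$. Averaging over the contexts completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

In the location model, the first coordinate $\zeta$ of $Z_N$ is exactly standard normal. The posterior law of $\theta_1$ is $Q_N\coloneqq\N(\theta_1^*+N^{-1/2}\zeta,1/N)$ conditioned on $[-1,1]$.

\begin{proof}[Proof of \textup{(i)}]
Let $k\coloneqq\lfloor\Gamma\rfloor$. There is one control, and the state is $(j,z)\in\mathbb N\times\R$, starting from $(1,0)$. With $z'\coloneqq z+\xi^{(1)}\one\{j\le k\}$, the next state is $(j+1,z')$ and the cost is $\one\{j\ge k\}\cos(k^{-1/2}z')$. The total discounted cost is then $\gamma^{k-1}\Gamma\cos(k^{-1/2}\sum_{t\le k}\xi_t^{(1)})$.

Put $a\coloneqq e^{-1/2}\gamma^{k-1}\Gamma$. Since $\gamma^{\Gamma-1}\ge e^{-1}$, we have $a\ge e^{-3/2}\Gamma$. The $\xi_t$ are i.i.d.\ under both $q=f_\theta$ and $q=\bar f_N$, so characteristic functions give
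\[
v(\theta)=a\cos(k^{1/2}\theta_1),\qquad V_N^*=a\operatorname{Re}(\omega_N^k),\qquad\omega_N\coloneqq\E_{\theta\sim\pN}\big[e^{\mathrm i\theta_1/\sqrt k}\big].
\]
Let $\widetilde\omega_N$ be the same expectation under $Q_N$, and let $\varepsilon_N\coloneqq Q_N([-1,1]^c)$. Then $|\omega_N^k-\widetilde\omega_N^k|\le2k\varepsilon_N$. The mean of the random measure $Q_N$ is $\N(\theta_1^*,2/N)$, so $\E_{\theta^*}[\varepsilon_N]\le2e^{-N/16}$ for $\theta^*\in K$. A direct computation gives
\[
\E_{\theta^*}[\widetilde\omega_N^k]=\exp\big(\mathrm ik^{1/2}\theta_1^*-(k+1)/(2N)\big).
\]
For $N\ge k$ we have $1-e^{-(k+1)/(2N)}\ge k/(4N)$, and hence
\[
b_N(\theta^*)\ge akN^{1/2}\Big(\frac{|\cos(k^{1/2}\theta_1^*)|}{4N}-4e^{-N/16}\Big).
\]
Now $\int_{-1/2}^{1/2}|\cos(k^{1/2}t)|\dd t\ge\int_{-1/2}^{1/2}\cos^2(k^{1/2}t)\dd t\ge\frac12-\frac1{2\pi}>\frac13$, and $ak\ge e^{-3/2}\Gamma^2/2$. The claim follows by choosing $N_0$ so that $4e^{-N/16}\le1/(24N)$ for $N\ge N_0$.
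\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
The set $\beta(E)$ is $\Lambda^\alpha$-null. For each $j\ge1$, cover it by intervals $U_{jl}$ of lengths $r_{jl}>0$ with $\sum_lr_{jl}^\alpha\le4^{-j}$. Define
\[
\lambda\coloneqq\sum_{j,l}2^jr_{jl}^\alpha\operatorname{Unif}(U_{jl}),\qquad
\varphi(y)\coloneqq-\int_0^y\lambda((-\infty,t])\dd t .
\]
The measure $\lambda$ has no atoms and has mass at most $1$. Thus $\varphi$ is concave and $C^1$, with $\varphi'\in[-1,0]$. Take one state, $\U=[-1,0]$, and
\[
c(u,\xi)\coloneqq\tfrac12\Big(u\sin\xi^{(1)}+\max_{|z|\le1}\{\varphi(z)-uz\}\Big).
\]
This cost is continuous, convex in $u$, and bounded by $1$ in absolute value. If $\sin\xi^{(1)}$ has mean $y\in(-1,1)$, then the expected cost is at least $\varphi(y)/2$, with equality exactly at $u=\varphi'(y)$. The optimal control is therefore unique, and
\[
V^*=\tfrac\Gamma2\varphi(\beta(\theta_1^*)),\qquad V_N^*=\tfrac\Gamma2\varphi\big(\E_{\theta\sim\pN}[\beta(\theta_1)]\big).
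\]

Fix $\theta^*\in K$ with $\theta_1^*\in E$. Put $y\coloneqq\beta(\theta_1^*)$ and $\sigma_N\coloneqq\beta'(\theta_1^*)N^{-1/2}>0$. By Taylor's formula and Lemma~\ref{lem:post}(i),(iii),
\[
\E_{\theta^*}\big|\E_{\theta\sim\pN}[\beta(\theta_1)]-y-\sigma_N\zeta\big|\le C/N .
\]
By symmetry of $\zeta$ and the identity $-\varphi''=\lambda$,
\[
\varphi(y)-\E[\varphi(y+\sigma_N\zeta)]
=\tfrac12\E\int[\sigma_N|\zeta|-|t-y|]_+\lambda(\mathrm dt)
\ge\tfrac12\PP(|\zeta|\ge2)\,\sigma_N\lambda([y-\sigma_N,y+\sigma_N]).
\]
Since $\varphi$ is $1$-Lipschitz, it follows that
\[
\Gamma^{-1}b_N(\theta^*)\ge C^{-1}\lambda([y-\sigma_N,y+\sigma_N])-CN^{-1/2}.
\]
For each $j$, the point $y$ lies in some $U_{jl}$, whose length $r_j$ is at most $4^{-j}$. For large $j$, choose $N_j$ with $r_j\le\sigma_{N_j}\le2r_j$. Then $\lambda([y-\sigma_{N_j},y+\sigma_{N_j}])\ge2^jr_j^\alpha\ge2^{j-1}\sigma_{N_j}^\alpha$, and so $N_j^{\alpha/2}b_{N_j}(\theta^*)\to\infty$.

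Finally, let $E$ be a countable union of Cantor sets whose dimensions increase strictly to $\alpha$. Then $\Lambda^\alpha(E)=0$ and $E$ has dimension $\alpha$. The dimension of a product of Borel sets is at least the sum of their dimensions \cite[Theorem~8.10]{Mattila}, so $E\times[-\frac12,\frac12]^{s-1}$ has dimension at least $s-1+\alpha$. Theorem~\ref{thm:rate} gives the reverse inequality.
\end{proof}

\section{Proof of Proposition~\ref{prop:compact}}\label{app:compact}

\begin{proof}
By dominated convergence and compactness of $\U$, the right side of \eqref{eq:bellman} maps bounded continuous functions to bounded continuous functions. Hence $V^*$ and $V_N^*$ are continuous. Let $\Delta(x,h,u)\ge0$ be the integral in \eqref{eq:bellman}, with $q=f_{\theta^*}$ and $V=V^*$, minus $V^*(x,h)$. This function is continuous and vanishes only at $u=\pi^*(x,h)$, so $\pi^*$ is continuous. Telescoping gives, for every policy,
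\[
J^\pi_{\theta^*}(x_1,\eta_1)-V^*(x_1,\eta_1)=\sum_{t\ge1}\gamma^{t-1}\E_{\theta^*}[\Delta(x_t,\eta_t,u_t)].
\]

We claim that
\begin{equation}\label{eq:claim}
x^k\to x\ \text{in }\X\quad\text{and}\quad J^{\pi_k}_{\theta^*}(x^k,h)-V^*(x^k,h)\to0
\quad\Longrightarrow\quad\nabla J^{\pi_k}_{\theta^*}(x^k,h)\to g(x,h).
\end{equation}
Drive all trajectories $(x_t^k,u_t^k)$, and the trajectory $(x_t,u_t)$ of $\pi^*$ from $x$, by the same process $(\xi_t,\eta_t)$. Every subsequence has a further subsequence along which $\Delta(x_t^k,\eta_t,u_t^k)\to0$ almost surely for all $t$. If $x_t^k\to x_t$, then every limit point of $u_t^k$ is a zero of $\Delta(x_t,\eta_t,\cdot)$. Thus $u_t^k\to u_t$, and so $x_{t+1}^k\to x_{t+1}$. By induction, all stage costs converge almost surely. Dominated convergence in \eqref{eq:grad} proves \eqref{eq:claim}.

Taking $\pi_k=\pi^*$ in \eqref{eq:claim} shows that $g$ is continuous. Taking $x^k=x$ shows that $G(\theta^*)=\{g(x,h)\}$ for the initial condition $(x,h)$, so \eqref{eq:MSZ} holds by Theorem~\ref{thm:limit}.

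Write $v(\theta;x,h)$ to display the initial condition. Let $x^k\to x$ in $\X_0$ and $0\ne y_k\to0$. Apply the uniform expansion of $J^\pi$ from the proof of Lemma~\ref{lem:danskin} to $\pi^*$, and to policies that are $\|y_k\|^2$-optimal for $\theta^*+y_k$ from $(x^k,h)$. With \eqref{eq:claim}, this gives
\[
v(\theta^*+y_k;x^k,h)=V^*(x^k,h)+g(x^k,h)^\top y_k+o(\|y_k\|).
\]
By compactness, the expansion is uniform on $\X_0\times\HH$. Together with \eqref{eq:plugin}, it yields
\[
\sup_{\X_0\times\HH}\big|N^{1/2}(V_N^*-V^*)-g^\top\bar\tau_N\big|\to0\quad\text{in probability}.
\]
Lemma~\ref{lem:post}(ii) completes the proof.
\end{proof}

\end{document}
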